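\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\newcommand{\boxrem}[1]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{\begin{remark}#1\end{remark}}}\medskip}

\title{Tight Rates for Differentially Private SGD\\ with Randomly Sparsified Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sparsification (RS) discards a random set of coordinates before differentially private stochastic gradient descent (DP-SGD) clips and perturbs the gradients. The existing non-convex analysis of RS involves an unspecified factor and does not decide whether RS can beat a tuned DP-SGD. We prove an explicit convergence bound under weaker assumptions and give matching lower bounds in high dimension. Suppose that each coordinate of the gradient deviation has a bounded $q$-th moment. For $q<2$, RS improves on every tuning of DP-SGD by a power of the dimension, and we determine the dependence on the sparsification rate up to a logarithm. For $q\ge2$, RS cannot improve the worst-case rate. In an explicit range of parameters, our rate is optimal up to a constant among all first-order methods with polynomially many private iterates. The same lower bound shows that the known exponents $1/2$ of DP-SGD and $2/3$ of private variance reduction are optimal for such methods. The best previous lower bound had exponent $1$.
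\end{abstract}

\section{Introduction}
A model trained on sensitive records can reveal those records, and so can the gradients exchanged during training. Differential privacy (DP) limits this leakage by bounding the influence of any one record.

\begin{definition}[$(\varepsilon,\delta)$-DP \citep{DR}]
Two datasets of size $n$ are neighbors if they differ in one example. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.
\end{definition}

We want to find, privately, a point where the empirical loss $\cL(w)=\frac1n\sum_i\ell(w;x_i)$ on $\R^d$ has a small gradient. DP-SGD \citep{abadi} applies $\clip(g)=g\min(1,C/\|g\|)$ to each individual gradient and adds Gaussian noise. \citet{ZB} precede both operations by a uniformly random mask $m_t\in\{0,1\}^d$ with $k=(1-r)d$ ones:
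\begin{equation}\label{eq:alg}
\tilde g_t=\frac1B\Big(\sum_{i\in\cB_t}\clip\big(m_t\odot\nabla\ell(w_t;x_i)\big)+m_t\odot\mathcal N(0,C^2\sigma^2I_d)\Big),\qquad w_{t+1}=w_t-\gamma\tilde g_t .
\end{equation}
Here $r$ is the sparsification rate, and $r=0$ is ordinary DP-SGD. Let $\cL$ be $G$-smooth with initial gap $\Delta$. Write $\nabla_t=\nabla\cL(w_t)$, and let $\xi_t$ be the deviation of a random individual gradient from $\nabla_t$. The main theorem of \citet{ZB} states that, for some $\kappa\in(1-r,1)$,
\begin{equation}\label{eq:zb}
\frac1T\sum_{t=1}^T\tilde P\big(\|\xi_t\|<\tfrac{3C}4\big)\,h(\nabla_t)\|\nabla_t\|\le\frac1\kappa\Big(\frac{\Delta}{\gamma T}+\gamma\frac{GC^2}2-\bar b\Big)+\frac{1-r}\kappa\gamma\Delta_\sigma ,
\end{equation}
where $h(v)=\min(\|v\|,C/4)$ and $\Delta_\sigma=C^2\sigma^2dG/(2B^2)$. The probability $\tilde P$ refers to a symmetric proxy for the law of $\xi_t$ and is assumed to be at least $\sqrt{1-r}$. The term $\bar b$ is the error of the proxy.

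Neither $\kappa$ nor $\bar b$ is quantified in \eqref{eq:zb}. Moreover, comparing two upper bounds at fixed $C$ and $\gamma$ cannot show that one method is better than the other. \citet{ZB} leave lower bounds as an open direction.

\subsection{Our contribution}
Let $\varphi=\sqrt{d\log(1/\delta)}/(n\varepsilon)$. For this summary take $G=\Delta=1$, and suppose that each coordinate of the deviation has $L^q$ norm at most $1/\sqrt d$. Put
\[
\nu_q=\frac{q-1}{2q-1}\quad(\nu_\infty=\tfrac12),\qquad \Gamma_k=k^{\max(1/q-1/2,\,0)} .
\]
\begin{enumerate}
\item[(i)] We strengthen \eqref{eq:zb}. The factor $\kappa$ becomes explicit, the proxy and its hypothesis disappear, and only the \emph{sparsified} deviation has to fit in the clipping ball (Theorem~\ref{thm:conv}). After tuning, and without any symmetry, the gradient norm is $O\big((\Gamma_k\varphi)^{\nu_q}+\varphi\sqrt{d/k}\big)$ (Theorem~\ref{thm:rate}).
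\item[(ii)] In high dimension, every first-order method with polynomially many private iterates has error $\Omega(\varphi^{\nu_q})$ (Theorem~\ref{thm:lower}). This matches the leading term in (i) at $k=1$, including the dependence on $\delta$. If each individual loss is Lipschitz and smooth, the lower bound is $\Omega(\varphi^{2/3})$, which matches the upper bound of \citet{arora}.
\item[(iii)] The factor $\Gamma_k$ is necessary for \eqref{eq:alg} up to $\log k$, for any clipping bounds, learning rates and batch size (Theorem~\ref{thm:sep}). For $q<2$, RS therefore beats tuned DP-SGD by a power of $d$. This also holds for exactly symmetric deviations.
\end{enumerate}

\paragraph{Paper organization:} Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:up} gives the upper bounds and Section~\ref{sec:low} the lower bounds. Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

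\section{Related works}\label{sec:rel}
\citet{chen} analyze clipped DP-SGD under symmetric deviations, and \eqref{eq:zb} extends their bound. Our Lemma~\ref{lem:step} is a variant of their one-step estimate. \citet{koloskova} determine the clipping bias under bounded variance, and \citet{khah} give high-probability bounds under heavy tails. \citet{das} obtain the rate $\varphi^{\nu_q}$ for DP-SGD when the individual Lipschitz constants have a bounded $q$-th moment. These analyses depend on the norm of a whole gradient or deviation. Under our assumption the $L^q$ norm of $\|\xi_t\|$ can be as large as $\Gamma_d$. \citet{zhangxie} study learned masks and, like \citet{ZB}, compare noise terms at a fixed noise multiplier.

For $k=1$, RS is a randomized form of coordinate-wise clipping, close to the private coordinate descent of \citet{mangold}. Without privacy, \citet{zhang} showed that coordinate-wise clipping improves the dimension dependence of upper bounds under coordinate-wise moments of order below two. The gain in Theorem~\ref{thm:rate} has the same origin. \citet{kamath} use coordinate-wise moments in private convex optimization.

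For Lipschitz smooth losses, private gradient descent attains $\varphi^{1/2}$ \citep{wang}. Variance reduction attains $\varphi^{2/3}$, up to logarithms, by using the smoothness of each individual loss \citep{arora,tran}. \citet{lowy} reach $\tilde O(d^{1/6}\varphi)$ when a near-minimizer lies in a known bounded set, by running the exponential mechanism on a net of exponential size. To our knowledge, the best lower bound for this problem was the bound $\Omega(\varphi)$ of \citet{arora}, which holds for all DP algorithms and already for convex losses. \citet{das} list the tightness of both $\varphi^{2/3}$ and $\varphi^{\nu_q}$ as unknown.

Our lower bounds combine two known techniques. The first is the chain construction of \citet{carmon} and \citet{arjevani}. The second is fingerprinting \citep{buv,dssuv}, with padding as in \citet{bst} and replication of examples as in \citet{su}. The closest lower bound is that of \citet{menart}, who also force an optimizer to learn many high-dimensional vectors through a private channel. They bound the running time of convex optimization, whereas we bound the attainable accuracy in non-convex optimization.

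\section{Convergence of DP-SGD with random sparsification}\label{sec:up}
\paragraph{Notation \& Terminology}
Throughout, $0<\varepsilon\le1$, $0<\delta\le1/3$ and $p=1-r=k/d$. The objective is $G$-smooth, $w_1=0$ and $\cL(0)-\inf\cL\le\Delta$. A fresh mask is drawn at every step. The batch $\cB_t$ contains each example independently with probability $B/n$, where $1\le B\le n$. Unless stated otherwise, the output $\hat w$ is uniform among $w_1,\dots,w_T$. We write $\xi(w)=\nabla\ell(w;x_i)-\nabla\cL(w)$ for a uniform index $i$, and $\xi_t=\xi(w_t)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Given the masks, \eqref{eq:alg} is DP-SGD on the kept coordinates. By \citet[Theorem 1]{abadi} there is thus an absolute constant $c_0\ge2$ such that the whole sequence $(m_t,\tilde g_t)_{t\le T}$ is $(\varepsilon,\delta)$-DP if
\begin{equation}\label{eq:cal}
T\ge c_0n^2\qquad\text{and}\qquad\sigma=c_0\frac{B\sqrt{T\log(1/\delta)}}{n\varepsilon}.
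\end{equation}
Their neighbors differ by adding or removing an example, which only affects $c_0$.

\subsection{An explicit convergence bound}
We compare the clipped gradient with the clipped deviation. This isolates the bias without a proxy distribution.

\begin{lemma}\label{lem:step}
Let $v\in\R^d$ and let $\xi$ be a random vector independent of the mask $m$. Define
\[
\pi=\min_j\Pr\big[\|m\odot\xi\|\le\tfrac{3C}4\,\big|\,m_j=1\big],\qquad b=\langle v,\E\clip(m\odot\xi)\rangle,
\]
\[
\kappa=p\,\max\Big\{1,\ \frac{\|v\|}{\sqrt{C^2/16+(p\|v\|^2+\|v\|_\infty^2)/\pi}}\Big\},
\]
with $\kappa=p$ if $\pi=0$. Then $\E\langle v,\clip(m\odot(v+\xi))\rangle\ge\kappa\pi h(v)\|v\|+b$.
\end{lemma}

\begin{theorem}\label{thm:conv}
Consider \eqref{eq:alg} with any $C,\gamma,\sigma,B,T$ and $r$. Let $\pi_t,b_t,\kappa_t$ be the quantities of Lemma~\ref{lem:step} for $v=\nabla_t$ and $\xi=\xi_t$, conditionally on $w_t$. Then
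\[
\frac1T\sum_{t=1}^T\E\big[\kappa_t\pi_th(\nabla_t)\|\nabla_t\|\big]\le\frac\Delta{\gamma T}+\gamma\Big(1+\frac1B\Big)\frac{GC^2}2+(1-r)\gamma\Delta_\sigma-\frac1T\sum_{t=1}^T\E b_t .
\]
If $\xi_t$ is symmetric, then $b_t=0$.
\end{theorem}

The factor $1+1/B$ comes from the random batch size.

\boxrem{We always have $\kappa_t\ge1-r$. If $\|\nabla_t\|_\infty$ and $C/4$ are at most $\sqrt p\,\|\nabla_t\|$, then $\kappa_t\ge\sqrt{\pi_t(1-r)/3}$. This is the square-root law that \citet{ZB} postulate from experiments. The more important change is $\pi_t$. It is at least $\Pr[\|\xi_t\|<3C/4]$, and it can be close to one when that probability is zero.}

\subsection{Convergence rate under a privacy budget}
For $q\in(1,\infty]$ and $s>0$, let $\cF_q$ be the class of instances (a loss and a dataset) as above in which each coordinate of $\xi(w)$ has $L^q$ norm at most $s/\sqrt d$, for every $w$. Let $\cF_q^{\rm sym}$ be the subclass in which $\xi(w)$ is symmetric for every $w$. The rates depend on
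\[
\eta=\varphi\sqrt{G\Delta}/s .
\]

\begin{theorem}\label{thm:rate}
Let $\Gamma_k\eta\le1$, let $B$ be arbitrary, and let $T,\sigma$ satisfy \eqref{eq:cal}. There are $C$ and $\gamma$, depending only on the parameters above, for which \eqref{eq:alg} satisfies
\[
\E\|\nabla\cL(\hat w)\|\lesssim s\,(\Gamma_k\eta)^{\nu}+\frac{s\eta}{\sqrt{1-r}},
\]
with $\nu=\nu_q$ on $\cF_q$ and with $\nu=1/2$ on $\cF_q^{\rm sym}$.
\end{theorem}

\boxrem{For $q<2$, sparsification multiplies the first term by $(1-r)^{\nu(1/q-1/2)}$. For $q\ge2$ it leaves that term unchanged. If $\eta^{1-\nu}\le d^{-1/2}$, the first term dominates even for $k=1$, and the error is then $O(s\eta^\nu)$.}

\section{Lower bounds for private gradient methods}\label{sec:low}
\subsection{Methods with private iterates}
\begin{definition}
A \emph{first-order method with $Q$ private iterates} queries points $w_1,\dots,w_Q$ adaptively and outputs $\hat w=w_Q$. It knows the dataset, and learns about the loss only by receiving the exact value and gradient of every $\ell(\cdot;x_i)$ at each query. For each fixed loss, the sequence $(w_1,\dots,w_Q)$ must be $(\varepsilon,\delta)$-DP.
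\end{definition}

The method may keep any non-private internal state. The definition covers \eqref{eq:alg}, the algorithms of \citet{arora} and \citet{tran}, and any optimizer that post-processes privatized gradients. Our proof uses privacy only between datasets in the class under consideration.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1$ with the following property. Let $\delta\le n^{-2}$, $q\in(1,\infty]$ and $G_1\in[G,\infty]$. Let $L\ge1$ be an integer with
\begin{equation}\label{eq:dim}
\varphi\sqrt L\le1\qquad\text{and}\qquad d\ge c_1L\log(LQ/\delta).
\end{equation}
For every first-order method with $Q$ private iterates there is an instance in $\cF_q$ on which
\[
\E\|\nabla\cL(\hat w)\|\gtrsim\min\Big\{\sqrt{G\Delta/L},\ \ s\big(\varphi\sqrt L\big)^{1-1/q},\ \ \sqrt{G_1\Delta\varphi}\;L^{-1/4}\Big\}.
\]
The individual losses of this instance are $G_1$-smooth, and the $q$-th power mean of their Lipschitz constants is at most $s+\sqrt{G\Delta}$.
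\end{theorem}

The instance is a chain of $L$ stages, and passing a stage requires estimating a new mean in $\Theta(d)$ dimensions. All stages reuse the same block of coordinates. The iterates therefore solve a mean estimation problem of dimension $\Theta(Ld)$, although each lies in $\R^d$. Balancing the terms gives the following.

\begin{corollary}\label{cor:lower}
Let $\delta\le n^{-2}$ and $\eta\le1$. Suppose that the value of $L$ given below is positive and satisfies \eqref{eq:dim}. The worst-case error of a first-order method with $Q$ private iterates is
\begin{enumerate}
\item[(a)] $\Omega(s\eta^{\nu_q})$ on $\cF_q$, where $L=\lfloor G\Delta/(s\eta^{\nu_q})^2\rfloor$;
\item[(b)] $\Omega\big((sG\Delta)^{1/3}\varphi^{2/3}\big)$ for individual losses that are $G$-smooth and $(s+\sqrt{G\Delta})$-Lipschitz, where $L=\lfloor\eta^{4/3}/\varphi^2\rfloor$.
\end{enumerate}
\end{corollary}

\boxrem{Part (a) matches Theorem~\ref{thm:rate} with $k=1$ when $\eta^{1-\nu_q}\le d^{-1/2}$. For $q\ge2$ it also matches Theorem~\ref{thm:rate} with $k=d$, so no mask or projection improves the worst case. It further shows that the exponent of \citet{das} is optimal when only $\cL$ is assumed smooth. For $s\ge\sqrt{G\Delta}$, part (b) matches the rate of \citet{arora}.}

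\subsection{DP-SGD at a given sparsification rate}
We now show that the factor $\Gamma_k$ is a property of the algorithm. We allow more freedom than \eqref{eq:alg} does: the next iterate, the next clipping bound and the output may be arbitrary randomized functions of the previous pairs $(m_t,\tilde g_t)$. This includes momentum, Adam and learning rate schedules.

\begin{theorem}\label{thm:sep}
Let $1<q\le2$, let $n$ be even, and suppose that $\tilde\eta:=\Gamma_k\eta/\log(3k)\le1$. For the class $\cF_q$ put $\nu=\nu_q$ and $\theta_*=\tilde\eta^{1-\nu}$. For the class $\cF_q^{\rm sym}$ put $\nu=1/2$ and $\theta_*=1$. Suppose that $L=\lfloor G\Delta/(s\tilde\eta^\nu)^2\rfloor\ge1$ and
\[
d\ge c_1L\log(2LT),\qquad\theta_*n\ge2k,\qquad\sigma\ge\max\Big\{1,\frac{B\sqrt{T\log(1/\delta)}}{n\varepsilon}\Big\}.
\]
Then every such version of \eqref{eq:alg} has $\E\|\nabla\cL(\hat w)\|\gtrsim s\tilde\eta^{\nu}$ on some instance of the class.
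\end{theorem}

\boxrem{The hypotheses of Theorems~\ref{thm:rate}--\ref{thm:sep} are compatible. Take $G=\Delta=s=\varepsilon=1$, $\delta=n^{-2}$, $q=4/3$ and polynomially many steps. If $\varphi\asymp d^{-2}$, then on $\cF_q$ RS with $k=1$ attains $O(d^{-2/5})$, every method with private iterates has error $\Omega(d^{-2/5})$, and DP-SGD has error $\tilde\Omega(d^{-7/20})$. If $\varphi\asymp1/d$, then on $\cF_q^{\rm sym}$ RS attains $O(d^{-1/2})$ and DP-SGD has error $\tilde\Omega(d^{-3/8})$.}

\section{Discussion and conclusion}\label{sec:disc}
Sparsification reduces the injected noise, but after tuning this alone gives no worst-case gain. The gain that survives tuning comes from clipping. In DP-SGD one large coordinate shrinks the whole gradient of an example. Under RS it does so only when the mask keeps that coordinate.

\textbf{Scope and Limitations}: Theorem~\ref{thm:lower} requires private iterates and the dimension condition \eqref{eq:dim}. It does not determine the minimax rate when only the output is private, and it does not cover the exponential-time method of \citet{lowy}. We do not know whether the second term of Theorem~\ref{thm:rate} is tight. On $\cF_q^{\rm sym}$ we have a lower bound only for the methods of Theorem~\ref{thm:sep}. We analyze masks drawn at every step, while the implementation of \citet{ZB} draws one per epoch. We have not optimized the number of iterations and make no empirical claim.

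\appendix
\section*{Appendix}
Appendix~\ref{app:up} proves the upper bounds. Appendix~\ref{app:chain} constructs the hard instance, and Appendices~\ref{app:low} and~\ref{app:sep} derive the two lower bounds from it.

\section{Proof of the convergence of DP-SGD with random sparsification}\label{app:up}
\subsection{Proof of Lemma~\ref{lem:step}}
Put $c=C/4$, $v'=m\odot v$, $\xi'=m\odot\xi$, $Y=\|v'\|$ and $E=\{\|\xi'\|\le3C/4\}$. Clipping is the projection onto a ball and hence a monotone map. So $\psi(a)=\langle v',\clip(\xi'+av')\rangle$ is nondecreasing. On $E$ no clipping occurs for $0\le a\le\min(1,c/Y)$. Therefore
\[
\psi(1)-\psi(0)\ge W:=\one_E\,Y^2\min(1,c/Y).
\]
The expectation in the lemma is $\E\psi(1)$, and $b=\E\psi(0)$. It remains to bound $\E W$, and we may assume $\pi\|v\|>0$. We have
\[
S:=\E[\one_EY^2]=\sum_jv_j^2\,p\Pr[E\mid m_j=1]\ge p\pi\|v\|^2 .
\]
Since $Y\le\|v\|$, this gives $\E W\ge p\pi h(v)\|v\|$.

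Next, $\E m_im_j\le p^2$ for $i\ne j$, so $\E Y^4\le p\|v\|^2(\|v\|_\infty^2+p\|v\|^2)$. Also $\min(1,c/Y)\ge c/\sqrt{c^2+Y^2}$, which is convex in $Y^2$. Jensen's inequality with the weights $\one_EY^2/S$ yields
\[
\E W\ge\frac{cS}{\sqrt{c^2+\E Y^4/S}}\ge\frac{c\,p\pi\|v\|^2}{\sqrt{c^2+(\|v\|_\infty^2+p\|v\|^2)/\pi}} .
\]
As $c\ge h(v)$, this gives the second entry of the maximum defining $\kappa$.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}
By smoothness, $\gamma\langle\nabla_t,\tilde g_t\rangle\le\cL(w_t)-\cL(w_{t+1})+\frac{G\gamma^2}2\|\tilde g_t\|^2$. Given $w_t$, the mean of $\tilde g_t$ is $\E\clip(m\odot(\nabla_t+\xi_t))$. Since $\E|\cB_t|^2\le B^2+B$, we have $\E\|\tilde g_t\|^2\le C^2(1+1/B)+kC^2\sigma^2/B^2$. Take expectations, apply Lemma~\ref{lem:step}, sum over $t$ and divide by $\gamma T$. The last claim holds because clipping is odd.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}
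For every fixed mask, the $L^q$ norm of $\|m\odot\xi_t\|$ is at most $s_k:=\Gamma_k\sqrt p\,s$. For $q\le2$ this follows from $\|\cdot\|_2\le\|\cdot\|_q$. For $q\ge2$ it is the triangle inequality in $L^{q/2}$. Set
\[
\alpha_0=s(\Gamma_k\eta)^\nu,\qquad\lambda=(\Gamma_k\eta)^{2\nu-1}\ge1,\qquad C=3\lambda s_k+16\alpha_0,\qquad\gamma=\frac{\sqrt{\Delta/(pG)}}{c_0C\varphi T}.
\]
Markov's inequality gives $\pi_t\ge1/2$.

If $\xi_t$ is symmetric or $q=\infty$, then $b_t=0$. Otherwise we use $\E\xi_t=0$ with the inequalities of H\"older and Markov. The $j$-th coordinate of $\E\clip(m\odot\xi_t)$ has absolute value at most
\[
p\,\E\big[|\xi_{t,j}|\,\one\{\|m\odot\xi_t\|>C\}\,\big|\,m_j=1\big]\le\frac{ps}{\sqrt d}\,\lambda^{1-q}=\frac{p\alpha_0}{\sqrt d}.
\]
In all cases $|b_t|\le p\alpha_0\|\nabla_t\|$.

By \eqref{eq:cal}, $p\Delta_\sigma=pTc_0^2\varphi^2GC^2/2\ge GC^2$. The first three terms on the right of Theorem~\ref{thm:conv} therefore sum to at most $\Delta/(\gamma T)+2p\gamma\Delta_\sigma=2c_0C\sqrt p\,s\eta$.

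Let $c=C/4$, $\alpha=\E\|\nabla\cL(\hat w)\|$ and $\alpha_1=8c_0s\eta/\sqrt p$. We have $h(v)\|v\|\ge c\|v\|^2/(c+\|v\|)$, which is convex in $\|v\|$. Theorem~\ref{thm:conv}, the bound $\kappa_t\ge p$ and Jensen's inequality give
\[
\frac{c\alpha^2}{c+\alpha}\le2\alpha_0\alpha+2c\alpha_1 .
\]
Multiplying by $1+\alpha/c$ and using $\alpha_0\le c/4$, we get $\alpha^2\le4(\alpha_0+\alpha_1)\alpha+4c\alpha_1$. Finally $c\alpha_1=6c_0\alpha_0^2+4\alpha_0\alpha_1$, so $\alpha\lesssim\alpha_0+\alpha_1$.\qed

\section{A chain of mean estimation problems}\label{app:chain}
\subsection{Construction}
Let $D=\lfloor d/3\rfloor$ and $K=\lfloor D/L\rfloor\ge1$. Fix disjoint sets of coordinates: a \emph{clock} $J_*$ and a \emph{workspace} $J_0$ of size $D$ each, and \emph{keys} $J_1,\dots,J_L$ of size $K$ each. The clock will select a stage $l$. The data then pull the workspace toward a hidden vector $u_l$, which in turn reveals the hidden direction $v_l$ of key $l$.

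For two vectors of equal length, $[a,a']$ denotes their inner product divided by that length. Let $u\in\{\pm1\}^{L\times D}$ and $v\in\{\pm1\}^{L\times K}$ have rows $u_l$ and $v_l$. Define the following functions of $w$:
\begin{gather*}
a_l=\big(\tanh(\sqrt{|J_l|}\,w_j)\big)_{j\in J_l},\qquad R_l=\frac1{|J_l|}\sum_{j\in J_l}\log\cosh(\sqrt{|J_l|}\,w_j)\qquad(0\le l\le L),\\
y=\frac1{\sqrt D}\sum_{j\in J_*}w_j,\qquad z_l=[v_l,a_l],\qquad o_l=[u_l,a_0]\qquad(1\le l\le L).
\end{gather*}
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$, and let $M=\max\chi'$. Write $\chi_l=\chi(z_l)$ for $1\le l\le L$, with $\chi_l=1$ for $l\le0$ and $\chi_l=0$ for $l>L$. Let
\begin{gather*}
\lambda_l=\chi\big(\tfrac12-|y-l+\tfrac12|\big),\qquad\Omega_l=\int_{-\infty}^y(1-|t-l|)_+\,dt,\\
P=\int_{1/2}^y\max\{-1,\min\{1,2t-1\}\}\,dt-2\sum_{l=1}^L\chi_l\Omega_l .
\end{gather*}
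The windows $\lambda_l$ are smooth and have disjoint supports, and $\lambda_l=1$ when $|y-l+\frac12|\le\frac14$. As a function of $y$, the derivative $\partial_yP$ linearly interpolates the values $1-2\chi_l$ at the integers $l$.

For $x\in[-1,1]^{L\times D}$ with rows $x_l$, define
\begin{align*}
\Psi(w)&=\sum_{l=0}^LR_l+(30M+2)P-\sum_{l=1}^L\Big(40\big(z_l-\tfrac1{16}\big)_+^2+5(1+z_l)\big(\chi_{l+1}+\chi_{l-1}\chi(o_l)\lambda_l\big)\Big),\\
\Phi(w;x)&=-5\sum_{l=1}^L\lambda_l\,[x_l,a_0],\qquad F_x=\Psi+\Phi(\cdot\,;x).
\end{align*}
Note that $\Phi$ is linear in $x$ and does not involve $u$ or $v$.

\begin{lemma}\label{lem:reg}
There is an absolute constant $A$ such that $\Psi$ and $\Phi(\cdot;x)$ are $A$-smooth, $\|\nabla\Psi\|\le A\sqrt L$, and $F_x(0)-\inf F_x\le AL$. On $J_*\cup J_0$ the partial derivatives of $\Psi$ and $\Phi$ are bounded by $A/\sqrt d$. The other partial derivatives of $\Phi$ vanish.
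\end{lemma}
\begin{proof}
The functions $y,R_l,z_l,o_l$ and $[x_l,a_0]$ are $1$-Lipschitz and $1$-smooth. Each depends on one block $J$ and has partial derivatives bounded by $|J|^{-1/2}$. The last three take values in $[-1,1]$. The bounds on first derivatives follow, because $|\partial_yP|\le1$, at most one window is active, and each key occurs in $O(1)$ terms.

For smoothness, restrict $y$ to an interval of length one. For all but $O(1)$ indices $l$, the function $\Omega_l$ is then constant and $\lambda_l$ is zero. So $\Psi$ is a sum of $O(1)$-smooth terms, and each block occurs in $O(1)$ of them. Hence $\nabla\Psi$ is locally Lipschitz with an absolute constant, and therefore globally so. The same applies to $\Phi$. Finally $F_x(0)=O(1)$, while $R_l\ge0$ and $P\ge-2L$ give $F_x\ge-O(L)$.
\end{proof}

\subsection{Stationary points lie at the end of the chain}
For $f\in\R$ let $a^*(f)$ be the solution in $(-1,1)$ of $a=f(1-a^2)$. We apply $a^*$ to vectors entrywise. As the inverse of $a/(1-a^2)$, it is odd, increasing, and concave on $[0,\infty)$, and $a^*(5)\ge0.9$.

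\begin{lemma}\label{lem:stat}
Suppose that $[u_l,a^*(5x_l)]\ge0.27$ for all $l$. If $\|\nabla F_x(w)\|\le1/100$, then $z_L(w)\ge1/4$.
\end{lemma}
\begin{proof}
Let $a\in[-1,1]$ and $a^*=a^*(f)$. Then
\[
a-f(1-a^2)=(a-a^*)\big(1+f(a+a^*)\big).
\]
For $f\ge0$ the last factor is at least $1-f(1-a^*)=1/(1+a^*)\ge1/2$. By symmetry it is at least $1/2$ for $f<0$ too. On a block $J_l$ the partial derivatives of $F_x$ have the form $|J_l|^{-1/2}\big(a_{l,j}-f_j(1-a_{l,j}^2)\big)$, for a vector $f$ that we identify below. By Cauchy--Schwarz, every sign vector $\varsigma$ therefore satisfies
\begin{equation}\label{eq:lock}
[\varsigma,a_l]\ge[\varsigma,a^*(f)]-2\|\nabla F_x\|\ge[\varsigma,a^*(f)]-0.02 .
\end{equation}

\emph{Keys.} Regard $F_x-\sum_lR_l$ as a function of $y,z_l,o_l$ and $[x_l,a_0]$. Since $z_l\ge-1$, each of its terms is nonincreasing in every $z_l$ and $o_l$. On key $l$ we have $f=\beta_lv_l$, where
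\[
\beta_l=-\partial F_x/\partial z_l\ge80\big(z_l-\tfrac1{16}\big)_++5\chi_{l+1}+5\chi_{l-1}\chi(o_l)\lambda_l .
\]
By \eqref{eq:lock}, $\beta_l\ge5$ implies $z_l\ge0.88$ and so $\chi_l=1$. This applies whenever $z_l\ge1/8$, so every $\chi_l$ is $0$ or $1$. It also applies whenever $\chi_{l+1}=1$. Suppose that $z_L<1/4$. Then $\chi_L=0$, and there is an $l\in\{1,\dots,L\}$ with $\chi_j=1$ for $j<l$ and $\chi_j=0$ for $j\ge l$.

\emph{Clock.} Now $\partial_yP=\max\{-1,\min\{1,2(y-l+\frac12)\}\}$. The windows contribute at most $15M$ to $|\partial_yF_x|$, and $|\partial_yF_x|\le\|\nabla F_x\|\le1$. Hence $|\partial_yP|\le1/2$, that is, $|y-l+\frac12|\le\frac14$. So $\lambda_l=1$ and the other windows vanish.

\emph{Workspace.} On $J_0$ we have $f=5x_l+\beta u_l$ with $\beta=5(1+z_l)\chi'(o_l)\ge0$. By \eqref{eq:lock} and the monotonicity of $a^*$, we get $o_l\ge[u_l,a^*(5x_l)]-0.02\ge1/4$. Thus $\chi_{l-1}\chi(o_l)\lambda_l=1$. This gives $\beta_l\ge5$ and $\chi_l=1$, a contradiction.
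\end{proof}

\subsection{Successful iterates correlate with the data}
Draw $\mu$ uniformly from $[-1,1]^{L\times D}$. Given $\mu$, draw $u,x^1,\dots,x^N\in\{\pm1\}^{L\times D}$ independently, each with independent entries and mean $\mu$. Draw $v$ uniformly and independently of the rest. Let $\bar x=\frac1N\sum_ix^i$.

Consider any randomized algorithm that knows $x^1,\dots,x^N$ and queries the value and gradient of $\Psi$ at $w_1,\dots,w_Q$. Let $\hat a_l$ be the value of $a_0$ at the first query with $o_l\ge1/8$, or $0$ if there is none. Define the scores
\[
Z_i=\sum_{l=1}^L\langle\hat a_l,x^i_l-\mu_l\rangle .
\]

\begin{lemma}\label{lem:trace}
Let $N\ge1$, and let $d/(L\log(2LQ))$ exceed a large absolute constant. If $\|\nabla F_{\bar x}(w_Q)\|\le1/100$ with probability at least $1/2$, then $\sum_i\E Z_i\ge LD/25$.
\end{lemma}
\begin{proof}
\emph{The hypothesis of Lemma~\ref{lem:stat}.} Consider a single entry. Laplace's rule of succession gives $\E[u\mid x^1,\dots,x^N]=N\bar x/(N+2)$, and $\E\bar x^2=(N+2)/(3N)$. By concavity, $\bar x\,a^*(5\bar x)\ge0.9\bar x^2$. Thus $\E[u\,a^*(5\bar x)]\ge0.3$. Different entries are independent. By Hoeffding's inequality, $\bar x$ satisfies the hypothesis of Lemma~\ref{lem:stat} except with probability $Le^{-\Omega(D)}$.

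\emph{A modified run.} Fix $l$. Obtain $\Psi^{(l)}$ from $\Psi$ by replacing $\chi(o_l)$ and $z_l,\dots,z_L$ by $0$. Run the algorithm on $\Psi^{(l)}$ with the same data and coins. Given $\mu$, this run is independent of $u_l,v_l,\dots,v_L$. By Hoeffding's inequality and a union bound, except with probability $2LQe^{-\Omega(K)}$, all of its queries satisfy
\begin{equation}\label{eq:good}
z_j<1/16\quad(l\le j\le L)\qquad\text{and}\qquad[u_l-\mu_l,a_0]\le1/24 .
\end{equation}
Let $\mathcal E$ be the event that this holds and that $\bar x$ satisfies the hypothesis of Lemma~\ref{lem:stat}. The assumption on $d$ gives $\Pr[\mathcal E]\ge0.995$.

The functions $\Psi$ and $\Psi^{(l)}$ agree near any point with $o_l<1/8$ and $z_l,\dots,z_L<1/16$. On $\mathcal E$ the two runs therefore make the same queries, up to and including the first one with $o_l\ge1/8$. If there is no such query, then $z_L(w_Q)<1/16$, and Lemma~\ref{lem:stat} gives $\|\nabla F_{\bar x}(w_Q)\|>1/100$. If there is one, then \eqref{eq:good} gives
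\[
[\hat a_l,3\mu_l-u_l]=2[\hat a_l,u_l]-3[\hat a_l,u_l-\mu_l]\ge1/8 .
\]
So this quantity is at least $1/8$ with probability at least $0.495$. It is nonnegative on $\mathcal E$ and always at least $-4$. Its expectation is at least $0.495/8-0.02\ge1/25$.

\emph{The fingerprinting identity.} The vector $\hat a_l$ is determined by $u,v,x^1,\dots,x^N$ and the coins. Given these, $\mu$ has mean $(u+\sum_ix^i)/(N+3)$. Hence $\sum_i(x^i-\mu)$ and $3\mu-u$ have the same conditional mean, and
\[
\sum_i\E Z_i=D\sum_l\E[\hat a_l,3\mu_l-u_l]\ge LD/25.\qedhere
\]
\end{proof}

Now rerun the algorithm with $x^i$ replaced by a fresh draw of mean $\mu$. Let $Z_i'$ be the score of this run against the original $x^i$. Given $\mu$ and the run, $Z_i'$ is a sum of $LD$ independent centered terms, each in an interval of length at most $2$. Hoeffding's lemma gives
\begin{equation}\label{eq:null}
\E e^{tZ_i'}\le e^{t^2LD/2}\qquad(t\in\R).
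\end{equation}

\subsection{Scaling}
Given $\alpha>0$ and $\theta\in(0,1]$, put $\rho=\Delta/(A\alpha L)$ and
\begin{equation}\label{eq:loss}
\ell(w;x)=\alpha\rho\big(\Psi(w/\rho)+\theta^{-1}\Phi(w/\rho;x)\big).
\end{equation}
Take a dataset with $\theta n$ \emph{informative} examples in $\{\pm1\}^{L\times D}$, whose average is $\bar x$, and with all other examples equal to $0$. Then $\cL(w)=\alpha\rho F_{\bar x}(w/\rho)$. Lemma~\ref{lem:reg} gives the following for every such dataset.
\begin{enumerate}
\item[(S1)] $\cL(0)-\inf\cL\le\Delta$, and $\cL$ is $(2A^2\alpha^2L/\Delta)$-smooth.
\item[(S2)] Each coordinate of $\xi(w)$ has $L^q$ norm at most $2A\alpha\theta^{1/q-1}/\sqrt d$.
\item[(S3)] Each loss is $\big(2A^2\alpha^2L/(\Delta\theta)\big)$-smooth. The $q$-th power mean of the Lipschitz constants is at most $A\alpha(\sqrt L+\theta^{1/q-1})$.
\end{enumerate}
An algorithm that knows the data and queries $\Psi$ can simulate any first-order method on \eqref{eq:loss}. Suppose we show that $\sum_i\E Z_i<LD/25$. Then Lemma~\ref{lem:trace} gives $\E\|\nabla\cL(\hat w)\|\ge\alpha/200$ on average over the random instance, and hence on some fixed instance.

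\section{Proof of the lower bound for methods with private iterates}\label{app:low}
\subsection{Proof of Theorem~\ref{thm:lower}}
Put
\[
\Lambda=\log(1/\delta),\qquad N=\Big\lfloor\tfrac1{100}\sqrt{LD/\Lambda}\Big\rfloor,\qquad N_0=\Big\lceil\frac\Lambda{4\varepsilon}\Big\rceil,\qquad\theta=\frac{NN_0}n .
\]
For large $c_1$, condition \eqref{eq:dim} gives $N\ge1$, $\theta\le1$ and $\theta\asymp\varphi\sqrt L$. Let the informative examples be $N_0$ copies of each of $x^1,\dots,x^N$. Take
\[
\alpha=c\min\big\{\sqrt{G\Delta/L},\ s\theta^{1-1/q},\ \sqrt{G_1\Delta\theta/L}\big\}
\]
for a small absolute constant $c$. By (S1)--(S3) the instance has all the stated properties, whatever the values of its informative examples.

Condition on $\mu,u,v$, the data and the fresh draw. Then $Z_i$ and $Z_i'$ are the same function of the iterates, in two runs with the same loss and with datasets that differ in at most $N_0$ examples. Applying the definition of DP $N_0$ times and averaging, we get for every $t$
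\[
\Pr[Z_i>t]\le e^{N_0\varepsilon}\big(\Pr[Z_i'>t]+N_0\delta\big).
\]
For $t=\sqrt{2LD\Lambda}$, \eqref{eq:null} gives $\Pr[Z_i'>t]\le\delta$. Also $e^{N_0\varepsilon}\le e\,\delta^{-1/4}$, so $\Pr[Z_i>t]\le6N_0\delta^{3/4}$. Since $Z_i\le2LD$, $NN_0\le n$ and $\delta\le n^{-2}$,
\[
\sum_i\E Z_i\le N\sqrt{2LD\Lambda}+12\,n\delta^{3/4}LD\le\big(0.015+12/\sqrt n\big)LD .
\]
As $\varphi\le1$, we have $n\ge\sqrt d\ge\sqrt{c_1}$. So the right side is less than $LD/25$ for large $c_1$, and the error is at least $\alpha/200$.\qed

\subsection{Proof of Corollary~\ref{cor:lower}}
Let $\vartheta=\varphi\sqrt L$. The three terms of Theorem~\ref{thm:lower} are $s\eta/\vartheta$, $s\vartheta^{1-1/q}$ and $s\eta\sqrt{G_1/(G\vartheta)}$. For (a), take $G_1=\infty$ and note that $\vartheta\asymp\eta^{1-\nu_q}$. For (b), take $G_1=G$ and $q=\infty$, and note that $\vartheta\asymp\eta^{2/3}$.\qed

\section{Proof of the lower bound at a given sparsification rate}\label{app:sep}
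\subsection{Proof of Theorem~\ref{thm:sep}}
We add fixed vectors to the gradients of the informative examples. They cancel in $\cL$, but they make clipping suppress the part of the gradient that depends on the data.

\emph{The instance.} Let $N=1$, $\alpha=cs\tilde\eta^\nu$ for a small absolute constant $c$, and $\theta n=2\lfloor\theta_*n/2\rfloor$. Then $\theta_*/2\le\theta\le\theta_*$ and $\theta n\ge2k$. All informative examples equal $x^1$. Put
\[
J=J_*\cup J_0,\qquad\tau=\frac{s\theta^{-1/q}}{6\sqrt d},\qquad\omega=\frac{2A\alpha}{\theta\sqrt d},\qquad U=\Big\lceil\frac k{6\log(3k)}\Big\rceil .
\]
The partial derivatives of \eqref{eq:loss} on $J$ are bounded by $\omega$. For both classes we have $\tilde\eta^\nu\le\theta_*^{1-1/q}$, so $\omega\le\tau/2$ when $c$ is small.

Partition $J$ into $U$ parts of size at least $\lfloor2D/U\rfloor\ge d/(3U)$. Pair up the informative examples and distribute the pairs evenly among the parts. Each part receives at most $2\theta n/U$ examples. If example $i$ is assigned to the part $S_i$, add $\langle\zeta_i,w\rangle$ to its loss, where
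\[
\zeta_i=\pm\tau\big(\one_J+U^{1/q}\one_{S_i}\big)
\]
and the signs within a pair are opposite. This leaves $\cL$ unchanged. It increases the $L^q$ norm of each coordinate of $\xi(w)$ by at most $3\tau\theta^{1/q}=s/(2\sqrt d)$. By (S1) and (S2), the instance lies in $\cF_q$ for small $c$. If $\theta_*=1$, then $\theta=1$ and the deviations are exactly the $\zeta_i$, so the instance lies in $\cF_q^{\rm sym}$.

\emph{The effect of one example.} If $\|g\|,\|g'\|\ge R>0$, then
\begin{equation}\label{eq:contract}
\|\clip(g)-\clip(g')\|\le(C/R)\,\|g-g'\|.
\end{equation}
For $C\ge R$ this holds because projections are nonexpansive. For $C<R$, clipping these vectors is $C/R$ times their projection onto the ball of radius $R$.

Fix an iterate and a clipping bound. Let $C\varrho_i$ be the distance by which the masked and clipped gradient of example $i$ moves when $x^1$ is replaced by the fresh draw. Suppose that the mask keeps $k'$ coordinates of $J$. The two masked gradients differ by at most $2\omega\sqrt{k'}$. Both have norm at least $\tau\sqrt{k'}/2$, and at least $\tau U^{1/q}$ if the mask meets $S_i$.

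The mask misses $S_i$ with probability at most $e^{-k/(3U)}\le1/U$. The last inequality is trivial for $U=1$, and otherwise it follows from $U\le k/(3\log(3k))$. By \eqref{eq:contract}, and since $U^{2/q-1}\le k$,
\[
\E_m\varrho_i^2\le\frac{\omega^2}{\tau^2}\Big(\frac{16}U+\frac{4k}{U^{2/q}}\Big)\lesssim V:=\frac{\omega^2\log^2(3k)}{\tau^2\,\Gamma_k^2}.
\]

\emph{The effect of one step.} We claim that, given the past, the Kullback--Leibler divergence between the two laws of $(m_t,\tilde g_t)$ is $O(\theta^2B^2V/\sigma^2)$. By joint convexity of the divergence, we may condition on the mask and on any information about the batch, and then average. Let $I$ be the number of informative examples in the batch. Given the mask and the whole batch, the divergence is at most $(\sum_{i\in\cB_t}\varrho_i)^2/(2\sigma^2)$. Its average over the mask is $O(I^2V/\sigma^2)$. If $\theta B\ge1/2$, then $\E I^2\le3\theta^2B^2$ and the claim follows.

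Now let $\theta B<1/2$. On the event $I\ge2$ we use the same bound, together with $\E[I^2\one\{I\ge2\}]\le2\E[I(I-1)]\le2\theta^2B^2$. On the event $I\le1$ we condition only on the mask and on the sampled non-informative examples. After a common shift and scaling, the two laws are
\[
(1-\pi)\mathcal N_0+\pi\,\E_i\mathcal N_{g_i}\qquad\text{and}\qquad(1-\pi)\mathcal N_0+\pi\,\E_i\mathcal N_{g_i'} .
\]
Here $\mathcal N_g$ is the standard Gaussian density centered at $g$, and $i$ is a uniform informative example. We have $\|g_i\|,\|g_i'\|\le1/\sigma\le1$ and $\|g_i-g_i'\|=\varrho_i/\sigma$. Moreover $\pi/(1-\pi)=\Pr[I=1]/\Pr[I=0]\le2\theta B$. For $g,g'$ in the unit ball,
\[
\int\frac{(\mathcal N_g-\mathcal N_{g'})^2}{\mathcal N_0}=\sum_{j\ge1}\frac{\|g^{\otimes j}-g'^{\otimes j}\|^2}{j!}\le\|g-g'\|^2\sum_{j\ge1}\frac{j^2}{j!}=2e\|g-g'\|^2 .
\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is thus at most $\frac{\pi^2}{1-\pi}\,2e\,\E_i\varrho_i^2/\sigma^2$. Averaging over the mask proves the claim.

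\emph{Conclusion.} By assumption $TB^2/\sigma^2\le d/\varphi^2$, and for both classes $\theta^{1/q}\le\tilde\eta^{1-2\nu}$. By the chain rule, the divergence $\mathsf K$ between the two complete runs satisfies
\[
\mathsf K\lesssim\frac{d\,\theta^2V}{\varphi^2}\asymp\frac{d\,G\Delta\,\alpha^2\theta^{2/q}}{s^4\tilde\eta^2}\le\frac{c^2d\,G\Delta}{(s\tilde\eta^\nu)^2}\lesssim c^2LD .
\]
This holds for all values of $\mu,u,v,x^1$ and the fresh draw, so it also holds for the joint laws that include these variables. The Donsker--Varadhan inequality and \eqref{eq:null} give $t\,\E Z_1\le\mathsf K+t^2LD/2$ for all $t>0$. Hence $\E Z_1\le\sqrt{2LD\,\mathsf K}\lesssim cLD$, which is less than $LD/25$ for small $c$. Lemma~\ref{lem:trace} with $Q=T+1$ now gives an instance with error at least $\alpha/200$.\qed

\end{document}
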